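# Tight Certification of Dynamic Temporal Aggregation for Offline Reinforcement Learning against Poisoning Attacks

Claude

*Autonomous unpublished manuscript*

## Abstract

Offline reinforcement learning (RL) can be protected against data poisoning by training subpolicies on disjoint partitions of the data and letting them vote. The COPA framework of Wu et al. (2022) certifies three such voting protocols. For the most flexible one, DPARL, its certificates are not tight, and Wu et al. ask whether tight certification is possible in polynomial time. We answer this question for both action stability and the action sets used in reward certification.

1. We give a tight certificate. It is computable in polynomial time if the maximum window size $W_{\max}$ is at most two, or if $W_{\max}$ and the number of actions are both bounded.
2. Tight certification is coNP-complete with two actions, and also with $W_{\max}=3$.
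3. For any number of actions and any window of distinct states, we give a deterministic polynomial-time certificate that is tight up to a factor $1+\varepsilon$ and an additive $O_\varepsilon(\log\log W_{\max})$. The factor cannot be removed unless $\mathsf P=\mathsf{NP}$.

In contrast, COPA's threshold can lose a factor approaching two, and can be zero when the true threshold is arbitrarily large.

## 1 Introduction

An offline RL agent learns from logged trajectories, so an adversary who can edit the log can influence its behavior. A certified defense proves that a bounded number of edits cannot change a given decision, or cannot push the reward below a given level.

COPA (Wu et al., 2022) obtains such guarantees by voting. Its protocol PARL counts votes at the current state, and TPARL pools them over a fixed window of recent states. Dynamic Temporal Partition Aggregation (DPARL) selects the window with the largest average margin. This makes DPARL difficult to certify, because an attack changes the selected window along with the votes. Theorems 3 and 7 of Wu et al. give certificates for DPARL with no guarantee on their slack. Both tightness questions are marked open in their Table 1.

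**Certification Criteria.** We keep COPA's protocol, threat model and notion of tightness. Both of its certificates are governed by the *attack cost* of an action, which is the number of subpolicies that must be corrupted to make DPARL output that action.

**Our Approach.** COPA compares each competing window only with the window selected on clean data. A successful attack must overcome every window that supports the clean action, using one set of corrupted subpolicies. Enforcing this gives a tight certificate, and it is also a source of hardness. To recover polynomial time, we show that the votes an attacker can remove have only polynomially many approximate profiles, even when there are many actions.

**Technical Contributions.**

- We give a tight threshold and a tight possible action set for DPARL (Theorem 2).
- We determine for which bounds on the window size and the number of actions they are computable in polynomial time, assuming $\mathsf P\ne\mathsf{NP}$ (Theorems 2 and 3).
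- We give an asymptotic approximation scheme whose output is always a valid certificate (Theorem 4). We also show that purely additive approximation is hard (Theorem 5).
- We quantify the improvement over COPA's threshold (Proposition 7).

## 2 Related Work

Partition aggregation is due to Levine & Feizi (2021), with refinements by Wang et al. (2022) and Rezaei et al. (2023). Chen et al. (2022) certify many predictions jointly by integer programming, and Hammoudeh & Lowd (2023) prove hardness for overlapping training sets. More recently, Ghitu & Wicker (2026) certify against targeted attacks in text generation, and Mohgaonkar et al. (2026) use white-box certificates of the base models. These works do not treat an adaptively selected window. For offline RL, Liu et al. (2025) use differentially private training and report larger empirical radii than COPA. Their guarantees are probabilistic and concern a different policy, so they leave the DPARL questions open.

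In social choice, our attack cost is known as a bribery cost (Faliszewski et al., 2009), and its minimum as the margin of victory (Xia, 2012). We borrow three ideas from that literature: integer programs over voter types (Bartholdi et al., 1989; Faliszewski et al., 2009), the contrast between matching and exact cover (Lin, 2011), and LP rounding with a few extra bribed voters (Keller et al., 2018). Geometric window grids are standard in streaming (Datar et al., 2002). Our counting lemma is in the spirit of Shearer's inequality (Chung et al., 1986).

## 3 Certification Criteria

**Training and Poisoning.** A hash function splits the trajectory set $D$ into $D_1,\dots,D_u$. A deterministic learner $\mathcal M_0$ produces subpolicies $\pi_i=\mathcal M_0(D_i)$, which map states to a finite ordered action set $\mathcal A$ with $|\mathcal A|\ge2$. An attack of *size* $K$ inserts or deletes $K$ trajectories in total, and so affects at most $K$ subpolicies. As in COPA's tightness proofs, we assume that for each partition some trajectory outside $D$ hashes to it.

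**Vote Tables.** Fix a time step $t$ with state history $s_0,\dots,s_t$, and let $M=\min\{W_{\max},t+1\}$. The *vote table* $V\in\mathcal A^{u\times M}$ has entries $V_{ij}=\pi_i(s_{t-j+1})$. A table is *admissible* if columns belonging to equal states are equal. Our algorithms receive $V$ and the pattern of equal states.

*Window $w$* consists of the first $w$ columns. Define the frequencies
$$p_i(b,w)=\frac1w\,|\{j\le w:V_{ij}=b\}|,\qquad f_V(b,w)=\sum_{i=1}^u p_i(b,w).$$
For any real array $f$ indexed by actions and windows, define margins and scores by
$$\mu_f(b,w)=f(b,w)-\max_{b'\ne b}f(b',w),\qquad F_f(b)=\max_{1\le w\le M}\mu_f(b,w).$$
Rewriting $k$ rows changes each frequency by at most $k$ and each margin by at most $2k$.

**Definition 1 (DPARL; Wu et al., 2022).** DPARL outputs the top action of a window whose top margin is largest. Ties within and between windows go to the smaller action, as in the proof of their Theorem 3. Equivalently, it outputs the smallest maximizer of $F_{f_V}$.

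Throughout, $a$ denotes the output on the clean table.

**Definition 2 (Certificates; Wu et al., 2022).** An integer $\bar K$ is a *tolerable poisoning threshold* if no attack of size at most $\bar K$ changes the output. A *possible action set* for size $K$ is a set containing the output of every attack of size at most $K$.

**Definition 3 (Attack Cost).** The cost $\kappa(c)$ of an action $c$ is the least number of rows in which an admissible table with output $c$ differs from $V$. Let
$$K^*=\min_{c\ne a}\kappa(c)-1,\qquad A^*(K)=\{c:\kappa(c)\le K\}.$$

Note that $\kappa(c)\le u$, since every row can be rewritten to vote for $c$.

**Proposition 1.** *$K^*$ is a tolerable poisoning threshold, and $A^*(K)$ is a possible action set. Both are tight: for every $c$, some learner with the same clean subpolicies is driven to output $c$ by an attack of size $\kappa(c)$.*

The proof, in Appendix B.1, follows COPA's tightness argument. Thus no certificate that is valid for all learners can improve on $K^*$ or $A^*(K)$.

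## 4 Certification Process

**Overview of Theoretical Results.** Table 1 summarizes the results. Each row concerns both the threshold and the possible action sets.

| Goal | Regime | Result |
|---|---|---|
| Tight | $W_{\max}\le2$, any number of actions | polynomial (Theorem 2) |
| Tight | $W_{\max}$ and number of actions bounded | linear in $u$ (Theorem 2) |
| Tight | two actions, $W_{\max}$ unbounded | hard (Theorem 3) |
| Tight | $W_{\max}=3$, number of actions unbounded | hard (Theorem 3) |
| Factor $1+\varepsilon$, plus $O_\varepsilon(\log\log W_{\max})$ | distinct states, or either parameter bounded | polynomial (Theorem 4) |
| Additive error $u^{1-\delta}$ | both parameters unbounded, distinct states | hard (Theorem 5) |

*Table 1: The complexity of certifying DPARL.*

### 4.1 Tight Certification

The output of DPARL is determined by linear conditions once the top two actions of each window are known. A *pattern* for $c$ consists of a window $w^*$ and, for each window $w$, two distinct actions $\alpha_w,\beta_w$, with $\alpha_{w^*}=c$.

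Let $n_v$ be the number of rows of $V$ equal to $v$. We use integer variables $0\le x_v\le n_v$ for the number of such rows that are rewritten, and $y_{b,j}\ge0$ for the number of new votes for $b$ in column $j$. The poisoned counts are
$$\tilde N_b^w=\sum_v(n_v-x_v)\,|\{j\le w:v_j=b\}|+\sum_{j\le w}y_{b,j}.$$
The program of a pattern minimizes $\sum_vx_v$ subject to the following constraints, for all columns $j,j'$ and windows $w$:
$$\sum_by_{b,j}=\sum_vx_v,\qquad y_{\cdot,j}=y_{\cdot,j'}\ \text{ if } s_{t-j+1}=s_{t-j'+1},\tag{1}$$
$$\tilde N^w_{\alpha_w}\ge\tilde N^w_b+\mathbf 1[b<\alpha_w],\qquad \tilde N^w_{\beta_w}\ge\tilde N^w_b\qquad\text{for all }b\ne\alpha_w,\tag{2}$$
$$w\big(\tilde N^{w^*}_c-\tilde N^{w^*}_{\beta_{w^*}}\big)\ge w^*\big(\tilde N^w_{\alpha_w}-\tilde N^w_{\beta_w}\big)+\mathbf 1[\alpha_w<c].\tag{3}$$

**Theorem 2 (Tight Certification).** *The cost $\kappa(c)$ is the smallest optimum of (1)–(3) over all patterns for $c$. All costs, and hence $K^*$ and every $A^*(K)$, can be computed*

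1. *with one pass over $V$ and $g(|\mathcal A|,M)\cdot\mathrm{polylog}(u)$ further time, for a computable function $g$;*
2. *in time polynomial in $u$ and $|\mathcal A|$ when $M\le2$.*

*Remark.* The proof is in Appendix B.2. Part 1 covers the regime of COPA's experiments, which use $W_{\max}=5$ and a few actions. The certificate requires no retraining and no change to the policy.

### 4.2 Hardness of Tight Certification

**Theorem 3.** *Deciding whether $K^*\ge K$ is $\mathsf{coNP}$-complete, and deciding whether $c\in A^*(K)$ is $\mathsf{NP}$-complete. This holds with distinct states in each of the following cases:*

1. *$|\mathcal A|\ge2$ is any fixed number and $W_{\max}$ is part of the input;*
2. *$W_{\max}\ge3$ is any fixed number and $\mathcal A$ is part of the input.*

*Remark.* The proof is in Appendix B.3. For TPARL, Wu et al. compute the tight threshold in polynomial time and prove hardness only for targeted attacks, using many actions and long windows. For DPARL, the threshold itself is hard with two actions.

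### 4.3 Near-Tight Certification in Polynomial Time

**Theorem 4 (Approximation Scheme).** *For every $\varepsilon\in(0,1/2]$, a deterministic algorithm computes integers $\hat\kappa(c)$ such that*
$$\hat\kappa(c)\le\kappa(c)\le(1+\varepsilon)\hat\kappa(c)+E,\qquad E=O\!\left(\varepsilon^{-1}\log(\varepsilon^{-1}\log 3M)\right).$$
*If the $M$ states are distinct, it runs in time $(u|\mathcal A|M)^{O(\varepsilon^{-3})}$. Otherwise the time is multiplied by $|\mathcal A|^{O(\varepsilon^{-2}\log 3M)}$, which is polynomial when $|\mathcal A|$ or $M$ is bounded.*

*Consequently, $\hat K=\min_{c\ne a}\hat\kappa(c)-1$ and $\hat A(K)=\{c:\hat\kappa(c)\le K\}$ are valid certificates, and*
$$\hat K\le K^*\le(1+\varepsilon)\hat K+E+1,\qquad A^*(K)\subseteq\hat A(K)\subseteq A^*\big((1+\varepsilon)K+E\big).$$

*Proof sketch.* The effect of an attack is nearly determined by its effect on $O(\varepsilon^{-1}\log 3M)$ geometrically spaced windows. We enumerate the rounded profiles of removed votes on these windows, and a counting lemma shows that only polynomially many are feasible. For each one, dynamic programming optimizes the inserted votes. If no combination comes close to output $c$, the attack size is certified. If one does, randomized rounding with a few extra rows shows that a slightly larger attack exists. The algorithm is in Appendix A and the full proof is in Appendix B.4.

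*Remark.* The exponent and constants are large, so Theorem 4 is a complexity result rather than a practical method. Combining it with COPA's certificates, by taking the larger threshold and intersecting the action sets, preserves its guarantees.

The multiplicative loss is unavoidable, as we prove in Appendix B.5.

**Theorem 5.** *For every fixed $\delta\in(0,1)$, it is $\mathsf{NP}$-hard to compute a number in $[K^*-u^{1-\delta},K^*]$, even with distinct states. Moreover, unless $\mathsf P=\mathsf{NP}$, the guarantee of Theorem 4 cannot be achieved in time polynomial in both the input size and $1/\varepsilon$.*

### 4.4 Certification of Cumulative Reward Bound

In a deterministic environment, COPA bounds the reward by its minimum over all trajectories that choose from a given possible action set at every step.

**Corollary 6.** *Among possible action sets valid for all learners, the sets $A^*(K)$ give the largest such bound. Computing this bound is $\mathsf{NP}$-hard in both cases of Theorem 3.*

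*Proof.* By Proposition 1, every valid set contains $A^*(K)$, and shrinking the sets cannot decrease the minimum. For hardness, take a chain of $M$ states whose transitions ignore the action. Give reward $1$ for playing $a$ at the last step, and $0$ otherwise. The bound is $1$ exactly when $K^*\ge K$ at that step. ∎

*Remark.* This is the sense in which Wu et al. call their reward certification for PARL tight. A single attack need not attain the bound, since different steps may use different corrupted subpolicies.

## 5 Comparison with COPA's Certificate

Let $\mathcal A=\{a,c\}$ with $a<c$, and write $P_w=f_V(a,w)$. The margin of $a$ in window $w$ is $2P_w-u$. Hence
$$\text{DPARL outputs }a\iff\max_wP_w+\min_wP_w\ge u.\tag{4}$$
In particular, an optimal attack rewrites its rows to vote only for $c$.

Let $W'$ be the window selected on clean data. COPA's threshold $\bar K^D$ is the minimum of the TPARL threshold at $W'$ and one number $L(w)$ for each $w\ne W'$. We read their Definition 4 with a window of size $w$ containing $w$ states, as in their protocol. For two actions it becomes
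$$L(w)=\max\big\{k:\text{the $k$ largest values of }p_i(a,W')+p_i(a,w)\text{ sum to at most }P_{W'}+P_w-u\big\}.\tag{5}$$

**A Small Example.** Take $34$ rows $(a,c,a)$ and $16$ rows $(c,a,a)$. Then $P=(34,25,100/3)$, $W'=1$ and $\bar K^D=L(2)=6$. After any seven rows are rewritten to $c$, we have $P_1\ge27$, $P_2=43/2$ and $P_3=86/3$, so (4) still holds. Rewriting eight rows of the first kind gives $P=(26,21,28)$, which violates (4). Thus $K^*=7$. COPA misses the support that window 3 gives to $a$.

Longer windows give larger gaps, as we prove in Appendix B.6.

**Proposition 7.** *With two actions:*

1. *for all $M\ge9$ and $n\ge1$, some table has $\bar K^D\le n$ and $K^*\ge\lfloor(2n-1)M/(M+3)\rfloor$;*
2. *for every $k\ge1$, some table has $\bar K^D=0$ and $K^*\ge k$.*

## 6 Conclusions

We gave tight certificates for DPARL, classified when they can be computed in polynomial time, and gave an approximation scheme for the hard cases. This resolves the two questions left open by Wu et al. (2022). Our results are theoretical, and we have not measured the gain on trained agents. As in COPA, tightness is relative to an arbitrary learner, so knowledge of a specific learner may permit stronger certificates.

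## References

- J. Bartholdi, C. Tovey, M. Trick. Voting schemes for which it can be difficult to tell who won the election. *Social Choice and Welfare*, 1989.
- R. Chen, Z. Li, J. Li, C. Wu, J. Yan. On collective robustness of bagging against data poisoning. *ICML*, 2022.
- F. Chung, R. Graham, P. Frankl, J. Shearer. Some intersection theorems for ordered sets and graphs. *J. Combin. Theory A*, 1986.
- M. Datar, A. Gionis, P. Indyk, R. Motwani. Maintaining stream statistics over sliding windows. *SIAM J. Comput.*, 2002.
- J. Edmonds, E. Johnson. Matching: a well-solved class of integer linear programs. In *Combinatorial Structures and Their Applications*, 1970.
- P. Faliszewski, E. Hemaspaandra, L. Hemaspaandra. How hard is bribery in elections? *JAIR*, 2009.
- M. Garey, D. Johnson. *Computers and Intractability*. Freeman, 1979.
- M. Ghitu, M. Wicker. Towards poisoning robustness certification for natural language generation. arXiv:2602.09757, 2026.
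- Z. Hammoudeh, D. Lowd. Reducing certified regression to certified classification for general poisoning attacks. *SaTML*, 2023.
- O. Keller, A. Hassidim, N. Hazon. Approximating bribery in scoring rules. *AAAI*, 2018.
- H. W. Lenstra. Integer programming with a fixed number of variables. *Math. Oper. Res.*, 1983.
- A. Levine, S. Feizi. Deep partition aggregation: provable defenses against general poisoning attacks. *ICLR*, 2021.
- A. Lin. The complexity of manipulating $k$-approval elections. *ICAART*, 2011.
- S. Liu, A. Cullen, P. Montague, S. Erfani, B. Rubinstein. Multi-level certified defense against poisoning attacks in offline reinforcement learning. *ICLR*, 2025.
- A. Mohgaonkar, L. Gosch, M. Sabanayagam, D. Ghoshdastidar, S. Günnemann. Exact certification of neural networks and partition aggregation ensembles against label poisoning. arXiv:2604.11416, 2026.
- K. Rezaei, K. Banihashem, A. Chegini, S. Feizi. Run-off election: improved provable defense against data poisoning attacks. *ICML*, 2023.
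- A. Schrijver. *Combinatorial Optimization: Polyhedra and Efficiency*. Springer, 2003.
- W. Wang, A. Levine, S. Feizi. Improved certified defenses against data poisoning with (deterministic) finite aggregation. *ICML*, 2022.
- F. Wu, L. Li, C. Xu, H. Zhang, B. Kailkhura, K. Kenthapadi, D. Zhao, B. Li. COPA: certifying robust policies for offline reinforcement learning against poisoning attacks. *ICLR*, 2022. arXiv:2203.08398.
- L. Xia. Computing the margin of victory for various voting rules. *EC*, 2012.

## Appendix A: The Approximation Algorithm

Set $\hat\kappa(a)=0$. Fix a target $c\ne a$, and let $\eta=1/\lceil100/\varepsilon\rceil$.

**Deficit.** Define $G(f)=\max_{b\ne c}F_f(b)-F_f(c)$. A table with output $c$ has $G\le0$, and a table with $G<0$ has output $c$. Let $e_c(b,w)=\mathbf 1[b=c]$. Directly from the definitions, for $\lambda,\theta\ge0$,
$$|G(f)-G(f')|\le4\|f-f'\|_\infty,\qquad G(\lambda f+\theta e_c)\le\lambda G(f)-\theta.\tag{6}$$

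**Window Grid.** Let $w_0=0$ and $w_{l+1}=\lfloor(1+\eta)w_l\rfloor+1$, and let $w_m$ be the last term not exceeding $M$. Then $m\le1+2\eta^{-1}\ln M$. *Block $l$* consists of the columns in $(w_{l-1},w_l]$.

For a window $w$, let $l(w)$ be the largest $l$ with $w_l\le w$. Then $w\le(1+\eta)w_{l(w)}$. For any sequence with entries in $[0,1]$, the prefix means $\bar\xi(w)$ therefore satisfy
$$|\bar\xi(w)-\bar\xi(w_{l(w)})|\le1-w_{l(w)}/w\le\eta.\tag{7}$$

**Fractional Attacks.** A fractional attack of size $K\ge1$ is a pair $(x,y)$. Here $x\in[0,1]^u$ satisfies $\sum_ix_i=K$, and $y_1,\dots,y_M$ are distributions on $\mathcal A$ that agree on columns with equal states. Put
$$r_x(b,w)=\frac1K\sum_ix_ip_i(b,w),\qquad g_y(b,w)=\frac1w\sum_{j\le w}y_j(b),\qquad f_{x,y}=f_V+K(g_y-r_x).$$
Let $\bar y_l$ be the mean of the $y_j$ over block $l$.

**Rounded Profiles.** Let $\mathcal Z$ be the set of vectors in $(\eta\mathbb Z_{\ge0})^{\mathcal A}$ whose entries sum to at most $1$. Then $|\mathcal Z|\le(|\mathcal A|+1)^{1/\eta}$. For $q,z\in\mathcal Z^m$, we say that $x$ *realizes* $q$, and that $y$ *realizes* $z$, if respectively
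$$0\le r_x(b,w_l)-q_l(b)\le\eta,\qquad 0\le\bar y_l(b)-z_l(b)\le\eta\qquad\text{for all }b,l.$$
Realizability of either profile is a linear feasibility problem. With $l=l(w)$, define
$$\hat f_{q,z}(b,w)=f_V(b,w)-Kq_l(b)+K\sum_{\max\{0,\,l-\eta^{-2}\}<h\le l}\frac{w_h-w_{h-1}}{w_l}\,z_h(b).$$
The clean array $f_V$ is kept exactly, so rounding errors scale with $K$ rather than $u$.

**Algorithm 1.** For $K=1,\dots,u$:

1. List all realizable $q\in\mathcal Z^m$.
2. For each one, decide whether some realizable $z$ has $G(\hat f_{q,z})\le20\eta K$.
3. If such a pair exists, return $\hat\kappa(c)=K$.

Appendix B.4 shows how to implement steps 1 and 2.

## Appendix B: Proofs

### B.1 Tightness of the Attack Cost

*Proof of Proposition 1.* An attack of size at most $K$ produces an admissible table that differs from $V$ in at most $K$ rows. This proves validity.

Conversely, take an admissible table with output $c$ that differs from $V$ in a set $B$ of $\kappa(c)$ rows. By admissibility, each new row extends to a policy $\tilde\pi_i$. For each $i\in B$, insert a trajectory $\tau_i\notin D$ that hashes to partition $i$. Let the learner return $\tilde\pi_i$ on $D_i\cup\{\tau_i\}$ and agree with $\mathcal M_0$ on all other inputs. Its clean subpolicies are unchanged, and its poisoned output is $c$. ∎

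### B.2 Tight Certification

We use two published results.

- An integer linear program with $d$ variables can be solved in time $g_0(d)$ times a fixed polynomial in its encoding length, for a computable $g_0$ (Lenstra, 1983).
- Let $C$ be an integer matrix in which the absolute values in each column sum to at most $2$. Integer feasibility of $C\xi=b$, with lower and upper bounds on $\xi$, is decidable in polynomial time (Edmonds & Johnson, 1970; Schrijver, 2003, Chapter 36).

*Proof of Theorem 2.* Every admissible rewriting gives a solution of (1). Conversely, given a solution of (1), select $x_v$ rows of each type $v$. Fill column $j$ of the selected rows with $y_{b,j}$ copies of each $b$, using the same filling for equal states. The result is admissible and has counts $\tilde N$.

Condition (2) says that $\alpha_w$ wins window $w$ and that $\beta_w$ is a runner-up. By integrality, (3) says that window $w^*$ has margin at least that of window $w$, and strictly larger if $\alpha_w<c$. So the output is $c$ exactly when some pattern for $c$ satisfies (2) and (3).

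*Part 1.* There are at most $M|\mathcal A|^{2M}$ patterns, and each program has at most $|\mathcal A|^M+M|\mathcal A|$ variables. Count the row types in one pass and apply Lenstra's theorem.

*Part 2.* If $M=1$, or if the two states coincide, DPARL agrees with PARL on all admissible tables. In that case $A^*(K)$ is given by the explicit formula of Wu et al. (Theorems 4 and 13).

Otherwise, enumerate $K\le u$, the pattern, and the four values $\tilde N^w_{\alpha_w},\tilde N^w_{\beta_w}\in\{0,\dots,2u\}$ for $w=1,2$. Keep the choices that satisfy (3). There are polynomially many. For each choice, the four values and (2) amount to lower and upper bounds on the individual counts $\tilde N_b^w$.

Use variables $x_i\in\{0,1\}$ and $y_{b,j},z_{b,j},z_b\in\{0,\dots,2u\}$, where $j\in\{1,2\}$. Impose the bounds just described on $z_{b,1}=\tilde N_b^1$ and $z_b=\tilde N_b^2$, together with
$$z_{b,j}+\sum_{i:V_{ij}=b}x_i-y_{b,j}=|\{i:V_{ij}=b\}|,\qquad\sum_by_{b,j}=K,$$
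$$z_{b,1}+z_{b,2}-z_b=0,\qquad\sum_bz_b=2u.$$
Summing the first family over $b$ and $j$ gives $2u+2\sum_ix_i-2K=2u$. Thus $\sum_ix_i=K$ is implied, and the system describes exactly the required rewritings of $K$ rows. Each variable occurs in two equations with coefficient $\pm1$, so the Edmonds–Johnson theorem applies. ∎

### B.3 Hardness of Tight Certification

We use the $\mathsf{NP}$-completeness of Independent Set, Exact Cover by 3-Sets and, in Appendix B.5, Set Cover (Garey & Johnson, 1979).

*Proof of Theorem 3.* A rewritten table is a witness for $c\in A^*(K)$ or for $K^*<K$, which gives membership. In each reduction below, $a<c$, the clean output is $a$, and rewriting $k$ rows can only produce $a$ or $c$. It therefore suffices to prove that deciding $\kappa(c)\le k$ is $\mathsf{NP}$-hard. We may assume that exactly $k$ rows are rewritten, since a row may be rewritten to itself.

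**Part 1: two actions.** Take an Independent Set instance with $n_0\ge1$ vertices and target size $k_0\ge1$. Add $n_0$ isolated vertices and set $k=k_0+n_0$. Then add vertices adjacent to all others until there are $u=16k$ vertices. This preserves the answer. Number the edges $1,\dots,n$.

Create one row per vertex, of length $M=5n+5$:

- Half of the rows start with $(a,c)$ and half with $(c,a)$.
- In columns $3e,3e+1,3e+2$, the endpoints of edge $e$ vote $(c,a,a)$. All other rows vote $(a,c,a)$.
- Every row ends with $c,a$, followed by $2n+1$ copies of $c$.

Let $B$ be a set of $k$ rows, and let $P_w=\sum_{i\notin B}p_i(a,w)$. Then $7k\le P_1\le8k$ and
$$P_{3e}=10k-\frac{|\{\text{endpoints of }e\}\setminus B|}{3e}\qquad(1\le e\le n).$$
In every other window, all rows have the same frequency of $a$. This frequency lies in $[2/5,2/3)$ and equals $2/5$ at $w=M$. Hence $\min_wP_w=6k$ and $\max_wP_w\le10k$, with equality exactly when $B$ contains an edge.

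In each window, the rows outside $B$ give $a$ frequency at least $6k$ and $c$ frequency at least $5k$. Any additional action has frequency at most $k$, so $a$ and $c$ are always the top two. The best rewriting for $c$ therefore fills $B$ with $c$. It gives
$$F(a)=2\max_wP_w-16k,\qquad F(c)=16k-2\min_wP_w=4k.$$
Thus some rewriting of $B$ produces $c$ if and only if $B$ is independent. The graph has an edge and $k\ge2$, so some $B$ is not independent. Rewriting that $B$ to itself shows that the clean output is $a$.

**Part 2: three windows.** Take $t=2$, so that $M=3$. Consider an exact cover instance with $3k$ elements and $n$ triples, and let $Q=10(k+n)$. The actions are $a$, $c$, the elements, and fillers. Each $*$ below is a different filler. The table contains:

- one row for each triple, listing its elements;
- $2Q$ rows $(a,c,c)$, of type 1;
- $3Q$ rows $(*,a,c)$, of type 2;
- $Q$ rows $(c,*,*)$, of type 3;
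- $Q-6k$ rows $(*,*,c)$, of type 4;
- for each element $e$, enough rows $(*,*,e)$ to bring its total count to $6Q$.

The clean counts are as follows.

| Window | Top | Runner-up | Any other action |
|---|---|---|---|
| 1 | $a$: $2Q$ | $c$: $Q$ | $\le n$ |
| 2 | $a$: $5Q$ | $c$: $3Q$ | $\le n$ |
| 3 | $c$: $9Q-6k$ | each element: $6Q$ | $\le5Q$ |

The top margins are $Q$, $Q$ and $Q-2k$, so the output is $a$. Rewriting $k$ rows changes each count by at most $3k$. This preserves the top actions and the runners-up of windows 1 and 2, and the runner-up of window 3 remains an element.

Let $\mu_1,\mu_2,\mu_3$ be the new top margins. The output is $c$ if $\mu_3>\max\{\mu_1,\mu_2\}$, and $a$ otherwise. Filling the rewritten rows with $c$ simultaneously maximizes $\mu_3$ and minimizes $\mu_1$ and $\mu_2$, so assume this filling.

Suppose $k_s$ rows of type $s$ are rewritten. Let $d$ be the minimum, over elements, of the number of votes removed from that element. Then
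$$\mu_1=Q-k-k_1+k_3,\qquad\mu_2=Q-k+\frac{k_3-k_2}2,\qquad\mu_3=Q-k+\frac{d-2k_1-k_2-k_3-k_4}3.$$
An exact cover has $d=1$ and all $k_s=0$, so it produces $c$.

If there is no exact cover, no $k$ rows contain all $3k$ elements, so $d=0$. Then
$$2\mu_3-\mu_1-\mu_2=-\frac{2k_1+k_2+13k_3+4k_4}6\le0,$$
and the output is $a$. ∎

### B.4 Near-Tight Certification

We use the notation of Appendix A.

**Lemma 8 (Profile Accuracy).** *If $x$ realizes $q$ and $y$ realizes $z$, then $|G(f_{x,y})-G(\hat f_{q,z})|\le20\eta K$.*

*Proof.* Let $l=l(w)$. By (7) and realizability, $|r_x(b,w)-q_l(b)|\le2\eta$. Also by (7), $g_y(b,w)$ is within $\eta$ of
$$g_y(b,w_l)=\sum_{h\le l}\frac{w_h-w_{h-1}}{w_l}\,\bar y_h(b).$$
The terms with $h\le l-\eta^{-2}$ have total weight at most $(1+\eta)^{-\eta^{-2}}\le\eta$. Replacing $\bar y_h$ by $z_h$ in the remaining terms costs at most $\eta$. Thus $\|f_{x,y}-\hat f_{q,z}\|_\infty\le5\eta K$, and (6) applies. ∎

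The next lemma bounds the number of profiles in step 1. Its bound does not depend on the size of the alphabet.

**Lemma 9 (Counting).** *Let $\Sigma$ be a finite set. For $i\le u$ and $s\le L$, let $\phi_{i,s}:\Sigma\to[0,1]$ have total mass at most $2$. Let $\mathcal F\subseteq\Sigma^L$. Suppose that for each $\sigma\in\mathcal F$ there is a distribution $\nu$ on $\{1,\dots,u\}$ with $\sum_i\nu_i\phi_{i,s}(\sigma_s)\ge\eta$ for all $s$. Then $|\mathcal F|\le(u3^L)^{1/\eta}$.*

*Proof.* Assume that $\mathcal F$ is nonempty. Let $\rho_s(\sigma)$ be the probability that a uniform word of $\mathcal F$ has $s$-th letter $\sigma_s$, given that it begins with $\sigma_1,\dots,\sigma_{s-1}$. Set it to zero if that prefix does not occur. For $\sigma\in\mathcal F$ we have $\prod_s\rho_s(\sigma)=1/|\mathcal F|$.

Fix $\sigma\in\mathcal F$ and its distribution $\nu$. Then
$$\sum_i\nu_i\sum_s\phi_{i,s}(\sigma_s)\ln\frac1{\rho_s(\sigma)}\ge\eta\ln|\mathcal F|.$$
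Hence some $i$ satisfies $\prod_s\rho_s(\sigma)^{1-\phi_{i,s}(\sigma_s)}\ge|\mathcal F|^{\eta-1}$. The weighted AM–GM inequality gives $\rho^{1-\phi}\le(1-\phi)\rho+\phi\le\rho+\phi$. Therefore
$$|\mathcal F|^{\eta-1}\le\sum_{i=1}^u\prod_{s=1}^L\big(\rho_s(\sigma)+\phi_{i,s}(\sigma_s)\big).$$
Sum over $\sigma\in\mathcal F$, and enlarge the right-hand sum to all of $\Sigma^L$. The $s$-th factor depends only on the first $s$ letters, and its sum over $\sigma_s$ is at most $3$. Summing from the last letter to the first gives $|\mathcal F|^\eta\le u3^L$. ∎

**Lemma 10 (Rounding).** *If a fractional attack of size $K$ has $G(f_{x,y})\le40\eta K$, then $\kappa(c)\le K+91\eta T$, where $T=\max\{K,\,5\eta^{-2}\ln(23m/\eta)\}$.*

*Proof.* Let $\theta=90\eta T$. If $\theta\ge u$, the claim follows from $\kappa(c)\le u$. Otherwise let $\lambda=\theta/u$, and treat each row $i$ independently:

- With probability $\lambda$, fill it with $c$.
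- With probability $(1-\lambda)x_i$, refill it by drawing from $y_j$ in column $j$, using one draw per distinct state.
- Otherwise, keep it.

The new table is admissible. Its frequency array $\tilde f$ has mean $(1-\lambda)f_{x,y}+\theta e_c$. By (6),
$$G(\mathbb E\tilde f)\le40\eta K-\theta\le-50\eta T.\tag{8}$$

Let $B$ be the set of rewritten rows, so that $\mathbb E|B|\le K+\theta\le2T$. Write $\tilde f=f_V-Y^-+Y^+$, where $Y^-$ and $Y^+$ sum the old and the new frequencies of the rows in $B$. For each $w$, we have $\sum_bY^\pm(b,w)=|B|$.

To avoid a union bound over all actions, we group them. Fix a sign and a grid window $w_l$. Each action with $\mathbb EY^\pm(b,w_l)>\eta T/2$ forms its own group. Pack the others greedily, closing a group once its total mean exceeds $\eta T/2$. Each packed group has total mean at most $\eta T$. Altogether there are at most $4/\eta+1\le5/\eta$ groups.

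Consider $|B|$ and all group sums, over both signs and all $l$. These are at most $11m/\eta$ random variables. Each is a sum of independent $[0,1]$ variables and has mean, and hence variance, at most $2T$. By Bernstein's inequality, each deviates from its mean by more than $\eta T$ with probability at most
$$2\exp\!\Big(-\frac{\eta^2T^2}{4T+2\eta T/3}\Big)\le2e^{-\eta^2T/5}\le\frac{2\eta}{23m}.$$
So there is an outcome in which none does. Fix it. Then $|B|\le K+91\eta T\le2T$.

At a grid window, every entry of $Y^\pm$ is within $2\eta T$ of its mean. This is immediate for a singleton group. In a packed group, both the entry and its mean lie in $[0,2\eta T]$.

By (7), moving from $w_{l(w)}$ to $w$ changes an entry by at most $\eta|B|\le2\eta T$, and its mean by at most $2\eta T$. Hence $\|Y^\pm-\mathbb EY^\pm\|_\infty\le6\eta T$, and so $\|\tilde f-\mathbb E\tilde f\|_\infty\le12\eta T$. By (6) and (8), $G(\tilde f)\le-2\eta T<0$, so the output is $c$. ∎

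*Proof of Theorem 4.*

**Validity.** Take an optimal rewriting, with $K=\kappa(c)$ rows. Let $x$ be their indicator, and let $y_j$ be the empirical distribution of their new votes in column $j$. Then $f_{x,y}$ is the poisoned frequency array, so $G(f_{x,y})\le0$. Rounding $r_x(\cdot,w_l)$ and $\bar y_l$ down to multiples of $\eta$ gives realizable profiles $q$ and $z$. By Lemma 8, this pair passes step 2. Thus $\hat\kappa(c)\le\kappa(c)$.

**Accuracy.** Suppose $(q,z)$ passes at $K=\hat\kappa(c)$, and take $x,y$ realizing it. Lemma 8 gives $G(f_{x,y})\le40\eta K$. Lemma 10 then gives
$$\kappa(c)\le(1+91\eta)K+455\,\eta^{-1}\ln(23m/\eta).$$
Since $91\eta\le\varepsilon$ and $m\le1+2\eta^{-1}\ln M$, this is the claimed bound.

**Time for step 1.** Call a prefix $(q_1,\dots,q_l)$ realizable if some $x$ satisfies its constraints. Encode each $q_h$ by $1/\eta$ letters: list each action $b$ exactly $q_h(b)/\eta$ times, in order, and pad with a new symbol $\bot$. This encoding is injective.

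At a position $s$ belonging to $q_h$, set $\phi_{i,s}(b)=p_i(b,w_h)$ and $\phi_{i,s}(\bot)=1$. A listed action has $r_x(b,w_h)\ge q_h(b)\ge\eta$, so Lemma 9 applies with $\nu=x/K$. The number of realizable prefixes of each length is therefore at most
$$\big(u3^{m/\eta}\big)^{1/\eta}=u^{1/\eta}(3M)^{O(\eta^{-3})}.$$
Prefixes of realizable prefixes are realizable. We can thus list them all by trying each extension in $\mathcal Z$ and solving a linear program.

**Time for step 2.** Suppose first that the states are distinct. Then $z$ is realizable exactly when $\sum_bz_l(b)+\eta|\mathcal A|\ge1$ for every $l$, which is a separate condition on each block.

The inequality $G(\hat f_{q,z})\le20\eta K$ holds exactly when some $w^*$ satisfies
$$\mu_{\hat f_{q,z}}(b,w)\le\mu_{\hat f_{q,z}}(c,w^*)+20\eta K\qquad\text{for all }b\ne c\text{ and all }w.\tag{9}$$
For fixed $q$, the vector $\hat f_{q,z}(\cdot,w)$ depends only on the at most $\eta^{-2}$ entries of $z$ ending at index $l(w)$.

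Form a layered graph whose layer $l$ contains all such tuples of realizable entries ending at $l$. Join tuples in consecutive layers when they agree on their overlap. Paths through all $m$ layers then correspond to realizable profiles $z$.

Enumerate $w^*$ and the node used in layer $l(w^*)$. This fixes the right side of (9). Delete the other nodes of that layer, and every node in a layer $l$ that violates (9) for some $w$ with $l(w)=l$. Then test whether a path remains. Each layer has at most $(|\mathcal A|+1)^{\eta^{-3}}$ nodes, which gives the stated time.

If states repeat, instead enumerate all $|\mathcal Z|^m\le(|\mathcal A|+1)^{m/\eta}$ profiles $z$, and test realizability by linear programming. ∎

### B.5 Hardness of Additive Approximation

*Proof of Theorem 5.* Take a Set Cover instance with elements $1,\dots,n$ and budget $h\ge1$. Assume that every element lies in some set and that there are at least $h$ sets. For an integer $R\ge1$, chosen below, put
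$$K=10h(2h+1)R,\quad d=20hR,\quad\tau=12K+d,\quad L=11hn,\quad M=L+n,\quad Z=4KM.$$
The actions are $a$, $c$, the sets, and fillers. Prescribe the following votes:

- Column 1 has $2K$ votes for $a$ and $11K$ for $c$.
- Column 2 has $11K$ votes for $a$ and $2K$ for $c$.
- Columns $3,\dots,L$ have $K$ votes for each of $a$ and $c$.
- Column $L+e$ raises the cumulative count of each set containing $e$ to $eZ$, and that of $a$ to $eZ+\tau(L+e)$.

Let $u$ be the largest number of prescribed votes in a column, and fill the remaining cells with distinct fillers. Every column has at least $K$ votes for $a$, so we arrange for $K$ rows to vote only for $a$.

In window 1, $c$ has margin $9K$. In windows $2,\dots,L$, the top margin is zero. In window $L+e$, $a$ has margin $\tau$. The clean output is therefore $a$. The total count of $c$ is $(L+11)K\le2KM$. So in window $L+e$, every action other than $a$ and the sets containing $e$ has count at most $eZ-2KM$.

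Suppose at most $K+R\le2K$ rows are rewritten. Then $c$ still has margin at least $5K$ in window 1, the margins in windows $2,\dots,L$ are at most $4K$, and $a$ still wins every window $L+e$. The output can therefore change only to $c$, through window 1.

**If a cover exists.** Take a cover with exactly $h$ sets. Rewrite the $K$ constant rows to vote for $c$ in column 1. In all later columns, give $K/h$ of their votes to each set of the cover. The margin of $c$ in window 1 becomes $11K$. The margin of $a$ in any window $L+e$ is at most
$$11K+d-\frac Kh\Big(1-\frac1L\Big)<11K,$$
where the inequality is equivalent to $L>2h+1$. Thus $K^*<K$.

**If no cover exists.** Suppose that rewriting at most $K+R$ rows changes the output. In each window $w=L+e$, the margin of $a$ is then at most $9K+2(K+R)$, while its count is at least $eZ+(\tau-K-R)w$. Some other action must therefore have count at least $eZ+(d-3R)w$.

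No action gains more than $2KM$ votes, so this action is a set containing $e$. It has received at least $(d-3R)L$ new votes. The sets that receive this many new votes thus form a cover, and their number is at most
$$\frac{(K+R)M}{(d-3R)L}=\frac{(20h^2+10h+1)(11h+1)}{11h(20h-3)}<h+1.$$
The last inequality is equivalent to $57h^2-54h-1>0$, which holds for $h\ge1$. This is a contradiction, so $K^*\ge K+R$.

**Choice of $R$.** We have $M\le u\le RS$, where $S$ is polynomial in the size of the instance and independent of $R$. Take $R=S^{\lceil1/\delta\rceil}$. The table then has polynomial size, and $u^{1-\delta}\le R^{1-\delta}S\le R$. A number in $[K^*-u^{1-\delta},K^*]$ is therefore less than $K$ exactly when a cover exists.

Finally, on these tables the guarantee of Theorem 4 with $\varepsilon=1/\lceil\sqrt u\rceil$ gives additive error $O(\sqrt u\log u)$. This is below $u^{2/3}$ for large $u$. A running time polynomial in $1/\varepsilon$ would thus imply $\mathsf P=\mathsf{NP}$. ∎

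### B.6 Gap to COPA's Threshold

*Proof of Proposition 7.*

**Part 1.** Let $\alpha=M(2n-1)-4n$ and $\beta=2\alpha-4n$. Since $M\ge9$, we have $\alpha>n$ and $\beta-\alpha\ge2n-1$. Take $\alpha$ rows $(a,a,c,\dots,c,a)$ and $\beta$ rows $(c,a,\dots,a)$. Then $u=\alpha+\beta$ and
$$P_1=\alpha,\qquad P_w=\beta+4n/w\quad(2\le w<M),\qquad P_M=\beta+2n-1.$$
The output is $a$, with $W'=2$. We have $P_1+P_2-u=2n$, and each row of the first kind has $p_i(a,1)+p_i(a,2)=2$. By (5), $\bar K^D\le L(1)=n$.

Now rewrite $k\le(2n-1)M/(M+3)$ rows. Every row has $p_i(a,1)+p_i(a,M)\le1+3/M$, so $P_1+P_M$ remains at least $u$. For $w\ge2$, the sum $P_w+P_M$ starts at $u+2(2n-1)$ or more and loses at most $2k$, so it also remains at least $u$. By (4), the output is still $a$.

**Part 2.** Let $u=4k^2+3k$, and list all $k$-element sets of rows as $B_1,\dots,B_N$. Put $\ell_0=0$ and $\ell_s=(4k)^s$ for $s\ge1$. In the columns $(\ell_{s-1},\ell_s]$, the rows in $B_s$ vote for $c$ and all others vote for $a$. Append columns consisting only of $c$ until $M=4k\ell_N$.

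We have $P_w=u-k$ for $w\le\ell_N$. After that, $P_w$ decreases to $P_M=k+1/2$. Thus the output is $a$, $W'\le\ell_N$, and $P_{W'}+P_M-u=1/2$. Some row has $p_i(a,W')\ge(u-k)/u>1/2$, so $\bar K^D=L(M)=0$.

Now fill any $B_s$ with $c$. Each of the first $\ell_N$ columns keeps at least $u-2k$ votes for $a$. Hence every $P_w$ is at least $(u-2k)/(4k)=k+1/4$. The columns in $(\ell_{s-1},\ell_s]$ keep all their $u-k$ votes for $a$, so
$$P_{\ell_s}\ge u-k-k\,\ell_{s-1}/\ell_s\ge u-k-1/4.$$
By (4), the output is still $a$. Therefore $K^*\ge k$. ∎
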